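\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\textsc{Training complex polynomial networks by projecting onto
hyperbolic paraboloids, with a small weight decay}}
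\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elser trains a neural network by projecting onto its gates, which include
hyperbolic paraboloids, and onto its wiring. We prove a global convergence
theorem for this approach over the complex numbers. The algorithm is the method
of alternating relaxed projections with an arbitrarily small weight decay
towards a generic centre. If the leading forms of a polynomial circuit are a
complete intersection, then every label vector is fitted exactly from almost
every starting point in a prescribed ball, once the decay is small enough. This
applies to $m$ generic samples and to networks of any depth with a nonlinear
polynomial activation, a sum as readout, and all widths, including that of the
input, at least $2\sqrt m$. For the gradient flow with the same kind of decay
and almost all labels, it suffices that the Jacobian of the network have full
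row rank at one point, which is also necessary. No bound on the number of
iterations is claimed.
\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C26, 65K10; Secondary 14P10, 65H10, 68T07.

\noindent{\bfseries Keywords:} alternating projections, complete intersection,
global convergence, hyperbolic paraboloid, polynomial neural network.

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ f\colon\CC^n\to\CC^m\text{ is a polynomial map, }\ 1\le m\le n,\
\text{ and }\ y\in\CC^m,\ }
\]
and that $\kappa>0$ and $\nu>0$. We regard $w\in\CC^n$ as the weights of a
network, $f_s(w)$ as its output on the $s$th sample, and $y$ as the labels. The
task is to solve $f(w)=y$.

The map $f$ is given by a \emph{circuit}. This is a list of nonconstant
polynomials $g_j\colon\CC^{k_j}\to\CC$, $1\le j\le J$, called gates. Gate $j$
computes $\gamma_j=g_j(u_j)$, where each entry of $u_j$ is wired either to an
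entry of $w$ or to some $\gamma_i$ with $i<j$. The last $m$ gates compute
$f(w)$. Now treat all these quantities as independent coordinates of a point
$x=(w,(u_j,\gamma_j)_j)$ in $X:=\CC^n\times\prod_j\CC^{k_j+1}$, write $Wx:=w$,
and set
\[
\boxed{\ \begin{aligned}
A&:=\CC^n\times\gra g_1\times\dots\times\gra g_J,\\
B&:=\big\{x\in X\ \big|\ \text{wired entries agree, and }
(\gamma_{J-m+1},\dots,\gamma_J)=y\big\}.
\end{aligned}\ }
\]
Then $B$ is an affine subspace and $W(A\cap B)=f^{-1}(y)$. Every $f$ with
nonconstant components can be built from gates whose graphs are hyperplanes or
complex hyperbolic paraboloids
\[
\mathcal C_d:=\big\{(u,v,\gamma)\in\CC^d\times\CC^d\times\CC\ \big|\
u^\intercal v=\gamma\big\}.
\]

Over the reals, this is the divide-and-concur formulation \cite{GE} that Elser
proposed for Deep Learning \cite{Elser}. Bauschke, Krishan Lal and Wang
\cite{BLW} determined the projection onto the real paraboloid completely. The
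question behind their work is whether iterating such projections trains the
network. Experiments suggest that it often does, but the recent study
\cite{PJAX} still has to treat the method as a heuristic. General theory gives
convergence near a suitably regular point of intersection \cite{LLM,BPW}, or
convergence of bounded iterates to a critical point \cite{ABRS}. No theorem can
be expected to cover all instances, because NP-complete problems have
formulations of this type \cite{EL}.

Our aim is to prove convergence to an exact solution, from almost every starting
point, for a class that contains deep nonlinear networks. Fix $c\in\CC^n$ and
$R>0$. Given $x_k$ with $\|Wx_k-c\|<R$, choose $a_k\in P_Ax_k$ and set
\begin{subequations}\label{e:alg}
\begin{align}
\mu_k&:=2\,\frac{d_A^2(x_k)+\nu d_B^2(x_k)}{R^2-\|Wx_k-c\|^2},\\
x_{k+1}&:=\argmin_{x\in X}\Big(\|x-a_k\|^2+\kappa\|x-x_k\|^2+\nu d_B^2(x)
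+\mu_k\|Wx-c\|^2\Big).\label{e:algb}
\end{align}
\end{subequations}
The projection onto $A$ is computed gate by gate, and \eqref{e:algb} is a
weighted average along each wire. With $\mu_k$ replaced by $0$, the step reads
\begin{equation}\label{e:marp}
s_k=x_k+\tfrac{1}{1+\kappa}(a_k-x_k),\qquad
x_{k+1}=s_k+\tfrac{\nu}{1+\kappa+\nu}(P_Bs_k-s_k),
\end{equation}
which is the method of alternating relaxed projections \cite{BPW}. The added
weight decay vanishes at solutions, and it changes each step by $O(1/R)$.

Our hypothesis concerns leading terms only. Give every weight the degree $1$.
Inductively, give $\gamma_j$ the degree $\delta_j\ge1$ that $g_j$ has when each
argument is counted with the degree of the variable wired to it. Deleting the
monomials of lower degree from every gate leaves a circuit that computes a map
$f^\infty$ with homogeneous components. We ask that the cone
$Z:=\{w\mid f^\infty(w)=0\}$ be as small as possible:
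\begin{equation}\label{e:CI}
\boxed{\ \dim_\CC Z=n-m.\ }
\end{equation}
Under \eqref{e:CI}, Theorem~\ref{t:main} shows that \eqref{e:alg} solves
$f(w)=y$ for every $y$, from almost every point of a given ball, when $c=R\xi$
with $\|\xi\|<1$ generic and $R$ is large. Theorem~\ref{t:net} verifies
\eqref{e:CI} for generic inputs and polynomial networks with sum readout and
widths at least $2\sqrt m$. With $L$ layers, about $4Lm$ weights suffice, while
$m$ are necessary. Theorem~\ref{t:flow} treats the gradient flow with decay
and, for almost all labels, needs only that $f'$ have rank $m$ somewhere.

Let us compare this with related work. For real deep networks of similar size,
gradient descent fits arbitrary labels from a specially chosen initialization
\cite{BAM}. The absence of spurious local minima is known for certain quadratic
networks with one hidden layer, both real \cite{SJL} and complex \cite{Liu}.
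Newton-type methods that solve complex polynomial systems from almost every
starting point go back to \cite{HS,SS}. Our setting has two obstacles: the
level sets are typically unbounded, and deep networks have degenerate saddles,
to which the avoidance theorem of \cite{Lee} does not apply. We show that the
decay removes both and creates no local minima. The proof combines the pairing
of the directions $h$ and $\mathrm ih$, as in Andreotti and Frankel \cite{AF},
with a measure estimate modelled on the Alexandrov--Bakelman--Pucci argument in
the form used by Savin \cite{Savin}. The rule for $\mu_k$ is a variant of
Dinkelbach's method \cite{Dink}.

Section~\ref{s:aux} contains the tools. The convergence theorem is stated and
proved in Section~\ref{s:main}. Deep networks and the gradient flow are the
subject of Section~\ref{s:further}.

We write $d_S$ and $P_S$ for the distance function and the set-valued
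projection of a closed set $S$. Gradients, Hessians and adjoints refer to the
real inner product $\scal{u}{v}:=\Re(\bar u^\intercal v)$, and $|S|$ is
Lebesgue measure. The letter $C$ denotes positive constants that may change
from line to line.

\section{Auxiliary results}\label{s:aux}

We first record the complex counterpart of \cite[Theorem~4.1(i)]{BLW}; see also
\cite[Appendix~B]{Elser}.

\begin{proposition}\label{p:proj}
Let $(u_0,v_0,\gamma_0)\in\CC^d\times\CC^d\times\CC$, set
$\alpha:=u_0^\intercal v_0$ and $\beta:=\|u_0\|^2+\|v_0\|^2$, and suppose that
$2|\alpha|<\beta$, which fails only on a null set. Then
\[
P_{\mathcal C_d}(u_0,v_0,\gamma_0)=\bigg\{\Big(
\frac{u_0-\lambda\bar v_0}{1-|\lambda|^2},
\frac{v_0-\lambda\bar u_0}{1-|\lambda|^2},\gamma_0+\lambda\Big)\bigg\},
\]
where $\lambda$ maximizes, over the open unit disc, the strictly concave
function
\[
\psi(\lambda):=\beta-\frac{\beta-2\Re(\bar\lambda\alpha)}{1-|\lambda|^2}
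-|\lambda|^2-2\Re(\bar\lambda\gamma_0).
\]
\end{proposition}
\begin{proof}
For $|\lambda|<1$, the Lagrangian
$\|(u,v,\gamma)-(u_0,v_0,\gamma_0)\|^2+2\Re(\bar\lambda(u^\intercal v-\gamma))$
is strictly convex. Its minimizer is the displayed triple and its minimum is
$\psi(\lambda)$. The function $\psi+|\cdot|^2$ is an infimum of affine
functions, and $\psi\to-\infty$ at the unit circle. Hence $\psi$ has a unique
maximizer. There $0=\nabla\psi=2(u^\intercal v-\gamma)$, so the triple lies in
$\mathcal C_d$ and is the only nearest point.
\end{proof}

The set $A$ is parametrized by the weights and the gate inputs. We use this to
identify the pairs $z=(a,x)\in A\times X$ with the points of a space $\CC^p$.
We write $Wz:=Wx$ and define the complex polynomial map
\[
\boxed{\ F(z):=\big(x-a,\ \sqrt\nu\,(x-P_Bx)\big)\in
X\times(B-B)^\perp\cong\CC^q.\ }
\]

\begin{proposition}\label{p:circuit}
We have $p-q=n-m$, and the following hold:
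\begin{enumerate}
\item\label{c:inj} $W$ is injective on $\ker F'(z)$ for every $z$.
\item\label{c:ker} If $F(z)=0$, then $f(Wz)=y$ and
$W(\ker F'(z))=\ker f'(Wz)$.
\item\label{c:bdd} A set on which $F$ and $W$ are bounded is bounded.
\item\label{c:cone} If $(F(z_i))$ is bounded, $R_i\to\infty$ and
$Wz_i/R_i\to\omega$, then $\omega\in Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\dim A=\dim X-J$ and $\dim B=n+J-m$, we get
$p-q=\dim A+\dim B-\dim X=n-m$.

\ref{c:inj}\&\ref{c:ker}: An element of $\ker F'(z)$ moves $a$ and $x$ by the
same vector, which satisfies the linearized gate equations and the wiring and
fixes the outputs. Gate by gate, this vector is determined by its weight
component. If $F(z)=0$, then this recursion is the chain rule for $f$.

\ref{c:bdd}\&\ref{c:cone}: If $F(z)$ is bounded, then $a$ is at bounded distance
from $x$ and from $B$. Thus the coordinates of $a$ satisfy $\gamma_j=g_j(u_j)$,
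and each entry of $u_j$ differs by $O(1)$ from the variable wired to it.
Induction on $j$ gives \ref{c:bdd}. In \ref{c:cone}, because all degrees are at
least $1$, the same induction shows that $\gamma_j/R_i^{\delta_j}$ tends to the
value of gate $j$ in the circuit for $f^\infty(\omega)$. The last $m$ of the
$\gamma_j$ are bounded, so $f^\infty(\omega)=0$.
\end{proof}

\begin{fact}[semialgebraic sets; see \cite{BCR,vdD}]\label{f:sa}
Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
Moreover:
\begin{enumerate}
\item A semialgebraic subset of $\RR$ is a finite union of points and
intervals. A semialgebraic subset of $\RR^d$ has interior points if its
dimension is $d$, and it is null otherwise.
\item A semialgebraic set-valued map has a semialgebraic selection on its
domain.
\item A semialgebraic map on $S\subseteq\RR^d$ is analytic on an open set
$S'\subseteq S$ with $|S\smallsetminus S'|=0$.
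\item In a semialgebraic family of sets, the number of connected components is
bounded.
\end{enumerate}
\end{fact}

\begin{fact}[Kurdyka--\L ojasiewicz inequality; see \cite{Kur}]\label{f:KL}
Let $U\subseteq\RR^d$ be open and bounded, and let
$\phi\colon U\to\left]0,\infty\right[$ be differentiable and semialgebraic.
Then there exist $C,\rho>0$ and $\theta\in\left[0,1\right[$ such that
$\phi^\theta\le C\|\nabla\phi\|$ wherever $\phi<\rho$.
\end{fact}

We also need the cone argument from the proof of the stable manifold theorem
\cite{Shub}, for maps that need not be invertible.

\begin{proposition}\label{p:back}
Let $U$ be a $C^1$ map near a fixed point $\bar s\in\RR^d$, and suppose that
$U'(\bar s)$ has an eigenvalue of modulus less than $1$. Then $\bar s$ has a
neighbourhood $V$ such that the first terms of all sequences $(s_k)_{k\ge0}$ in
$V$ with $s_k=U(s_{k+1})$ form a null set.
\end{proposition}
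\begin{proof}
There are an invariant splitting $\RR^d=E_1\oplus E_2$ with $E_1\ne\{0\}$,
norms, and numbers $0<\alpha<\beta<1$ such that
$\|U'(\bar s)h\|\le\alpha\|h\|$ on $E_1$ and $\|U'(\bar s)h\|\ge\beta\|h\|$ on
$E_2$. Use the maximum of the two norms on $\RR^d$. Let $V$ be a ball on which
$U-U'(\bar s)$ is $\eta$-Lipschitz, where $\alpha+\eta<\beta-\eta$. Let $(h_k)$
be the difference of two of the sequences, and put
$\Gamma:=\{h^1+h^2\in E_1\oplus E_2\mid\|h^2\|\le\|h^1\|\}$. If
$h_{k+1}\notin\Gamma$, then
$\|h_k^2\|\ge(\beta-\eta)\|h_{k+1}\|>(\alpha+\eta)\|h_{k+1}\|\ge\|h_k^1\|$.
Hence $h_0\in\Gamma$ implies $h_k\in\Gamma$ and
$\|h_k\|\le(\alpha+\eta)\|h_{k+1}\|$ for all $k$, which forces $h_0=0$. The
first terms therefore lie on a Lipschitz graph over $E_2$.
\end{proof}

\section{Global convergence of the projection method}\label{s:main}

\begin{theorem}\label{t:main}
Suppose that the circuit satisfies \eqref{e:CI}, and let $y\in\CC^m$ be
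arbitrary. For almost every $\xi\in\CC^n$ with $\|\xi\|<1$ and for every $r>0$,
there exists $R_0$ such that the following hold whenever $R\ge R_0$ and
$c=R\xi$, however the nearest points $a_k$ are chosen:
\begin{enumerate}
\item\label{m:conv} For every $x_0\in X$ with $\|x_0\|\le r$, the iteration
\eqref{e:alg} is well defined and $\sum_k\|x_{k+1}-x_k\|<\infty$. Each step
differs from \eqref{e:marp} by at most $C/R$, where $C$ is independent of $R$,
$k$ and $x_0$.
\item\label{m:sol} For almost every such $x_0$, the limit $\bar x$ lies in
$A\cap B$; in particular, $f(W\bar x)=y$.
\item\label{m:rate} If $y$ is a regular value of $f$, as almost every $y$ is,
then the convergence in \ref{m:sol} is R-linear.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{s:desc}--\ref{s:rate}. It rests on the
semialgebraic function
\begin{equation}\label{e:Phi}
\Phi(z):=\frac{\|F(z)\|^2}{\eps(z)^2},\qquad\text{defined where}\quad
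\eps(z):=1-\frac{\|Wz-c\|^2}{R^2}>0.
\end{equation}
For $K>0$, we call $z$ a \emph{$K$-trap} if $\eps(z)>0$, $0<\|F(z)\|\le K$,
$\nabla\Phi(z)=0$, and $\nabla^2\Phi(z)$ is positive semidefinite.

\subsection{Descent: proof of \ref{m:conv}}\label{s:desc}

Put $z_k:=(a_k,x_k)$, $E_k:=\|F(z_k)\|^2=d_A^2(x_k)+\nu d_B^2(x_k)$,
$\eps_k:=\eps(z_k)$, $\Phi_k:=\Phi(z_k)$ and $\Delta_k:=x_{k+1}-x_k$. Then
$\mu_k=2E_k/(R^2\eps_k)$. For large $R\ge1$ we have
$\eps_0\ge(1-\|\xi\|^2)/2$. Hence $\Phi_0\le K^2$ for an integer $K$ that is
independent of $R$ and $x_0$.

Suppose that $\eps_k>0$. If $E_k=0$, then $x_{k+1}=x_k$. Otherwise set
$\rho:=\eps_{k+1}/\eps_k$. Comparing $x_{k+1}$ with $x_k$ in \eqref{e:algb}
gives
\[
E_{k+1}+\kappa\|\Delta_k\|^2\le E_k+\mu_kR^2(\eps_{k+1}-\eps_k)
=E_k(2\rho-1)\le E_k\rho^2.
\]
In particular $\rho\ge1/2$. So the iteration is well defined, and
\begin{equation}\label{e:desc}
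\Phi_{k+1}+\kappa\|\Delta_k\|^2/\eps_{k+1}^2\le\Phi_k\le K^2,\qquad
\mu_k=2\Phi_k\eps_k/R^2\le2K^2\eps_k/R^2.
\end{equation}
The optimality condition for \eqref{e:algb} is
\begin{equation}\label{e:opt}
a_k+\kappa x_k=(1+\kappa)x_{k+1}+\nu(x_{k+1}-P_Bx_{k+1})
+\mu_kW^*(Wx_{k+1}-c).
\end{equation}
The step \eqref{e:marp} solves the same equation without the last term, whose
norm is at most $2K^2/R$. This proves the second claim in \ref{m:conv}.

Since $a_k$ is a nearest point, $\nabla_a\Phi(z_k)=0$. Also,
\begin{equation}\label{e:grad}
\tfrac12\eps_k^2\nabla\Phi(z_k)=F'(z_k)^*F(z_k)+\mu_kW^*(Wz_k-c),
\end{equation}
so \eqref{e:opt} can be rewritten as
\begin{equation}\label{e:step}
M_k\Delta_k=-\tfrac12\eps_k^2\nabla_x\Phi(z_k),\qquad
M_k:=(1+\kappa)\Id+\nu P_{(B-B)^\perp}+\mu_kW^*W.
\end{equation}
Thus $\|\nabla\Phi(z_k)\|\le C\|\Delta_k\|/\eps_k^2$. Moreover,
$\|\Delta_k\|\le C(\sqrt{E_k}+\mu_kR)\le C\eps_k$, whence
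$\eps_{k+1}\le C\eps_k$. Now \eqref{e:desc} yields
\[
\|\nabla\Phi(z_k)\|\,\|\Delta_k\|\le C(\Phi_k-\Phi_{k+1}).
\]
We finish by \L ojasiewicz's argument, as in \cite{AMA}. Let
$\Phi_\infty:=\lim\Phi_k$. If this value is attained, then $(x_k)$ is eventually
constant. If not, apply Fact~\ref{f:KL} to $\Phi-\Phi_\infty$ on
$\{\eps>0,\ \Phi_\infty<\Phi<K^2+1\}$, which is bounded by
Proposition~\ref{p:circuit}\ref{c:bdd}. For large $k$, concavity gives
\[
\|\Delta_k\|\le C\,\frac{\Phi_k-\Phi_{k+1}}{(\Phi_k-\Phi_\infty)^\theta}
\le C\big((\Phi_k-\Phi_\infty)^{1-\theta}
-(\Phi_{k+1}-\Phi_\infty)^{1-\theta}\big),
\]
and \ref{m:conv} follows.

By \eqref{e:desc} and \eqref{e:opt}, the sequences $(\mu_k)$ and $(a_k)$
converge as well. Write $z_k\to\bar z=(\bar a,\bar x)$; then
$\bar a\in P_A\bar x$. If $\bar x\notin A\cap B$, then
$0<\|F(\bar z)\|\le K\eps(\bar z)\le K$, and \eqref{e:step} shows that
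$\nabla\Phi(\bar z)=0$.

\subsection{There are no traps}\label{s:traps}

This is the central step, and the only one that uses \eqref{e:CI}.

\begin{proposition}\label{p:traps}
Assume \eqref{e:CI} and let $K>0$. Let $\Xi_R$ be the set of all $\xi$ with
$\|\xi\|<1$ for which $\Phi$, with $c=R\xi$, has a $K$-trap. Then $|\Xi_R|\to0$
as $R\to\infty$, and almost every $\xi$ lies outside $\Xi_R$ for all large $R$.
\end{proposition}
\begin{proof}
By Fact~\ref{f:sa}, we can choose a trap $z(R,\xi)$ for each $\xi\in\Xi_R$,
semialgebraically in $(R,\xi)$. Set $\Pi:=W/R$,
$\varphi_R(\xi):=\Pi z(R,\xi)$, and
\[
\ell:=2(n-m)+1.
\]
We shall see that $\varphi_R$ cannot contract $\ell$-dimensional volume much,
although its range is close to $Z$, which has real dimension $\ell-1$.

\smallskip\noindent\textbf{Step 1: the Hessian is small in $\ell$ directions.}
Fix a trap $z$ and put $u:=\Pi z-\xi$. We have
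$\log\Phi=\log\|F\|^2+\chi(\Pi\,\cdot-\xi)$, where
$\chi:=-2\log(1-\|\cdot\|^2)$. The matrix $H:=\nabla^2\log\Phi(z)$ is positive
semidefinite, and $G:=\nabla^2\chi(u)$ is positive definite, with
\begin{equation}\label{e:G}
\scal{\omega}{G\omega}=\frac{4\|\omega\|^2}{1-\|u\|^2}
+\frac{8\scal{u}{\omega}^2}{(1-\|u\|^2)^2}.
\end{equation}
The complex subspace $\mathcal K:=\{h\mid F'(z)h\in\CC F(z)\}$ has complex
dimension at least $p-q+1=n-m+1$.

We claim that $\Pi$ is injective on $\mathcal K$. Let $F'(z)h=\tau F(z)$ and
$\Pi h=0$. The derivatives of $\log\Phi$ along $h$ and $\mathrm ih$ are
$2\Re\tau$ and $2\Re(\mathrm i\tau)$, and both vanish. So $\tau=0$, and $h=0$
by Proposition~\ref{p:circuit}\ref{c:inj}.

Because $F$ is holomorphic, the Laplacian of
$\CC\ni t\mapsto\log\|F(z+th)\|^2$ at $0$ equals
\[
4\,\frac{\|F(z)\|^2\|F'(z)h\|^2
-\big|\overline{F(z)}^{\intercal}F'(z)h\big|^2}{\|F(z)\|^4},
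\]
which is zero for $h\in\mathcal K$. Hence, for $h\in\mathcal K$ and
$\omega=\Pi h$,
\[
\scal{h}{Hh}\le\scal{h}{Hh}+\scal{\mathrm ih}{H\mathrm ih}
=\scal{\omega}{G\omega}+\scal{\mathrm i\omega}{G\mathrm i\omega}.
\]
The real subspace
$\mathcal V:=\{\omega\in\Pi\mathcal K\mid\scal{u}{\mathrm i\omega}=0\}$ has
dimension at least $\ell$. By \eqref{e:G},
\begin{equation}\label{e:small}
\scal{h}{Hh}\le2\scal{\omega}{G\omega}\qquad
\text{whenever $h\in\mathcal K$ and $\omega=\Pi h\in\mathcal V$.}
\end{equation}

\noindent\textbf{Step 2: the trap follows the centre.}
Let $z(R,\cdot)$ be analytic near $\xi$, with derivative $N$ at $\xi$, and put
$D:=\varphi_R'(\xi)=\Pi N$. Differentiating $\nabla\log\Phi=0$ in $\xi$ gives
$HN=\Pi^*G$. Therefore $GD=N^*HN$ is symmetric and positive semidefinite. So
$D$ is self-adjoint for the inner product defined by $G$, with nonnegative
eigenvalues. For $h$ and $\omega$ as in \eqref{e:small}, the Cauchy--Schwarz
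inequality gives
\[
\scal{\omega}{G\omega}^2=\scal{h}{HN\omega}^2
\le\scal{h}{Hh}\scal{N\omega}{HN\omega}
\le2\scal{\omega}{G\omega}\scal{\omega}{GD\omega}.
\]
By the min-max principle, at least $\ell$ eigenvalues of $D$ are $1/2$ or
larger. The sum of the principal $\ell\times\ell$ minors of the real
$2n\times2n$ matrix $D$ is the $\ell$th elementary symmetric function of its
eigenvalues. Thus
\begin{equation}\label{e:minors}
\sum_{I\subseteq\{1,\dots,2n\},\ \#I=\ell}\det D_{II}\ge2^{-\ell}
\qquad\text{for almost every $\xi\in\Xi_R$.}
\end{equation}

\noindent\textbf{Step 3: integration.}
Let $\pi_I\colon\RR^{2n}\to\RR^I$ be the coordinate projection. Fix the
coordinates of $\xi$ outside $I$. The map $\xi_I\mapsto\pi_I\varphi_R(\xi)$ has
Jacobian $\det D_{II}$, and a point at which this Jacobian is nonzero is
isolated in its fibre. By Fact~\ref{f:sa}, the number of such points in a fibre
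is bounded independently of all parameters, including $R$. The change of
variables formula, Fubini's theorem and \eqref{e:minors} now give
\[
2^{-\ell}|\Xi_R|\le\sum_I\int_{\Xi_R}|\det D_{II}|\,d\xi
\le C\sum_I\big|\pi_I\varphi_R(\Xi_R)\big|,
\]
with $C$ independent of $R$. We have $\|\varphi_R\|\le2$. By
Proposition~\ref{p:circuit}\ref{c:cone} and compactness, $\varphi_R(\Xi_R)$
lies within distance $o(1)$ of $Z_2:=\{\omega\in Z\mid\|\omega\|\le2\}$ as
$R\to\infty$. By \eqref{e:CI}, the compact semialgebraic set $\pi_IZ_2$ has
dimension at most $\ell-1$. It is therefore null in $\RR^I$, and the measure of
its $o(1)$-neighbourhood tends to $0$. Hence $|\Xi_R|\to0$.

Finally, $\{R\mid\xi\in\Xi_R\}$ is semialgebraic, so it is bounded or contains
a half-line. By Fatou's lemma, the second case occurs only for a null set of
$\xi$.
\end{proof}

\subsection{Saddles are avoided: proof of \ref{m:sol}}\label{s:avoid}

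Discard the null sets of $\xi$ that Proposition~\ref{p:traps} gives for
$K=1,2,\dots$. With $K$ as in Section~\ref{s:desc}, take $R$ so large that
there is no $K$-trap. Some care is needed because $P_A$ can be multivalued at
the limit.

\smallskip\noindent\textbf{Step 1: predecessors of null sets are null.}
Write $e:=(d_A^2+\nu d_B^2)^{1/2}$. All iterates lie in
$\{\eps>0,\ e\le K\eps\}$. On this set, $e$ and $\eps$ are Lipschitz uniformly
in $R\ge1$. The function $(e,\eps)\mapsto e^2/\eps$ is Lipschitz on the convex
set $\{\eps>0,\ 0\le e\le K\eps\}\subseteq\RR^2$. Hence $\mu=2e^2/(R^2\eps)$ has
Lipschitz constant $CR^{-2}$, with $C$ independent of $R$.

Consider two steps $x\mapsto x_+$ and $x'\mapsto x_+'$ that use the nearest
points $a$ and $a'$. Every projection is monotone:
$\scal{a-a'}{x-x'}\ge0$. So \eqref{e:opt} gives
\[
\kappa\|x-x'\|\le\|a-a'+\kappa(x-x')\|\le C\|x_+-x_+'\|+CR^{-1}\|x-x'\|.
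\]
For large $R$, the point $x$ is therefore a Lipschitz function of $x_+$.
Consequently, the starting points whose orbits ever meet a given null set form
a null set.

\smallskip\noindent\textbf{Step 2: a smooth backward map.}
Let $\bar z=(\bar a,\bar x)$ be a limit with $\bar x\notin A\cap B$. It is a
critical point of $\Phi$ and not a $K$-trap, so $\nabla^2\Phi(\bar z)$ has a
negative eigenvalue.

Let $T$ be the tangent space of $A$ at $\bar a$. Write the Hessian of
$\frac12\|\cdot-\bar x\|^2$ on $A$ at its minimizer $\bar a$ as
$\Id_T+S\succeq0$. Put $t:=\kappa/(1+\kappa)$ and
$\bar s:=\bar a+t(\bar x-\bar a)$. The corresponding Hessian for $\bar s$ is
$\Id_T+tS\succeq(1-t)\Id_T$. By the implicit function theorem, for $s$ near
$\bar s$ there is a unique $\pi(s)\in A$ near $\bar a$ at which $s-\pi(s)$ is
normal to $A$. The map $\pi$ is smooth, and
$\pi'(\bar s)=(\Id_T+tS)^{-1}P_T\preceq(1+\kappa)\Id$. Define
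\[
Y_0(s):=\big((1+\kappa)s-\pi(s)\big)/\kappa,\qquad
\Theta:=Y_0'(\bar s)\succeq0.
\]
Note that $\Theta$ is invertible exactly when $\Id_T+S\succ0$.

Let $Y_1(s)$ be the solution $x_{k+1}$ of \eqref{e:opt} for
$z_k=(\pi(s),Y_0(s))$ and $\mu_k=2\Phi(z_k)\eps(z_k)/R^2$. The left side of
\eqref{e:opt} is then $(1+\kappa)s$, and $Y_0(\bar s)=Y_1(\bar s)=\bar x$. Let
$\bar\mu$, $\bar\eps$ and $M$ be the limits of $\mu_k$, $\eps_k$ and $M_k$, and
put $b:=W^*(W\bar x-c)$. Since $\nabla\Phi(\bar z)=0$, differentiating
\eqref{e:opt} gives
\[
MY_1'(\bar s)=(1+\kappa)\Id+\frac{2\bar\mu}{R^2\bar\eps}
\scal{b}{\Theta\,\cdot\,}\,b.
\]
This operator is invertible because $\scal{b}{\Theta b}\ge0$. So
$U:=Y_1^{-1}\circ Y_0$ is smooth near its fixed point $\bar s$. If an orbit
$(z_k)$ stays near $\bar z$, then $s_k:=(a_k+\kappa x_k)/(1+\kappa)$ satisfies
$a_k=\pi(s_k)$, $x_k=Y_0(s_k)$ and $x_{k+1}=Y_1(s_k)$. Hence $s_k=U(s_{k+1})$.

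\smallskip\noindent\textbf{Step 3: instability.}
We claim that $U'(\bar s)$ has an eigenvalue in $\left[0,1\right[$. This is
clear if $\Theta$ is singular. Otherwise $Y_0$ is locally invertible and the
$a$-block of $\nabla^2\Phi(\bar z)$ is positive definite. The Hessian at
$\bar x$ of $\phi(x):=\Phi(\pi(Y_0^{-1}x),x)$ is the Schur complement of that
block, so it has a negative eigenvalue. By \eqref{e:step}, the derivative of
$Y_1\circ Y_0^{-1}$ at $\bar x$ is
$\Id-\frac12\bar\eps^2M^{-1}\nabla^2\phi(\bar x)$. As $M\succ0$, it has an
eigenvalue greater than $1$. Its inverse is similar to $U'(\bar s)$, which
proves the claim.

By Proposition~\ref{p:back}, and because $Y_0$ maps null sets to null sets,
$\bar z$ has a neighbourhood with the following property: if $z_j$ lies in it
for all $j\ge k$, then $x_k$ lies in a fixed null set. Countably many of these
neighbourhoods cover all such limits $\bar z$. Step~1 now gives \ref{m:sol}.

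\subsection{The rate: proof of \ref{m:rate}}\label{s:rate}

Let $y$ be a regular value, so that $\mathcal M:=f^{-1}(y)$ is a manifold. For
fixed $R$, the points $w+v$, where $w\in\mathcal M$ and $v$ is a normal vector
at $w$ of length $R$, form a semialgebraic set of dimension at most $2n-1$. As
at the end of the proof of Proposition~\ref{p:traps}, for almost every $\xi$
and all large $R$, the centre $c=R\xi$ lies outside this set. We assume that it
does.

Let $F(\bar z)=0$. By Proposition~\ref{p:circuit}, $\ker F'(\bar z)$ has
dimension $p-q$, so $F'(\bar z)$ is surjective. By \eqref{e:grad} and
\eqref{e:step}, as long as $F(z_k)\ne0$,
\begin{equation}\label{e:rate}
\bigg\|F'(z_k)^*\frac{F(z_k)}{\|F(z_k)\|}
+\frac{2\sqrt{\Phi_k}}{R^2}W^*(Wz_k-c)\bigg\|
\le C\,\frac{\|\Delta_k\|}{\eps_k\sqrt{\Phi_k}}.
\end{equation}
Suppose that $\Phi_\infty>0$. Then $\eps_k\to0$, so $\|W\bar z-c\|=R$. The
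right side of \eqref{e:rate} tends to $0$, by \eqref{e:desc} and
$\eps_{k+1}\le C\eps_k$. Hence $W\bar z-c$ is orthogonal to
$W(\ker F'(\bar z))$, which is the tangent space of $\mathcal M$. We have
excluded this.

So $\Phi_\infty=0$, and the left side of \eqref{e:rate} is eventually bounded
away from $0$. Thus
$\Phi_k\le C\|\Delta_k\|^2/\eps_k^2\le C(\Phi_k-\Phi_{k+1})$ for large $k$.
Therefore $\Phi_k$ decays geometrically, and so does
$\|\Delta_k\|^2\le\Phi_k/\kappa$. The proof of Theorem~\ref{t:main} is
complete. \qed

\begin{example}
Let $f_1,\dots,f_n$ be nonconstant polynomials on $\CC^n$ whose leading forms
have no common zero except $0$. Compute their monomials with gates
$\gamma=uv$, and combine them with one affine gate for each $f_s$. Then
$f^\infty$ consists of the leading forms, and \eqref{e:CI} holds. So
Theorem~\ref{t:main} applies to every square system without solutions at
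infinity, even if it has multiple roots. The only projections required are
those onto hyperplanes and onto $\mathcal C_1$. By Step~1 of
Section~\ref{s:avoid}, almost every orbit avoids the null set excluded in
Proposition~\ref{p:proj}, so that formula suffices.
\end{example}

\section{Further results}\label{s:further}

We now verify \eqref{e:CI} for deep networks. Let $\sigma$ be a polynomial of
degree $e\ge2$, applied entrywise, and let $L\ge1$. The weights
$w=(V_1,\dots,V_L)$ are matrices $V_l\in\CC^{d_l\times d_{l-1}}$. For an input
$\zeta\in\CC^{d_0}$, set
\[
h_0:=\zeta,\qquad h_l:=\sigma(V_lh_{l-1}),\qquad
\mathcal N_w(\zeta):=\sum_{j=1}^{d_L}(h_L)_j.
\]
Given samples $\zeta_1,\dots,\zeta_m$, let $f_s(w):=\mathcal N_w(\zeta_s)$. We
use the natural circuit. The first layer consists of linear gates whose
coefficients are the data, the later layers consist of inner products,
$\sigma$ is evaluated by products and one affine gate, and the readout is a
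linear gate. The graph of every gate is a hyperplane or a hyperbolic
paraboloid.

\begin{theorem}\label{t:net}
Suppose that $d:=\min\{d_0,\dots,d_L\}\ge2\sqrt m$. Then \eqref{e:CI} holds for
all $(\zeta_1,\dots,\zeta_m)$ outside a proper algebraic subset, and in
particular for almost all real samples. For such samples, Theorem~\ref{t:main}
applies to every label vector $y\in\CC^m$.
\end{theorem}
\begin{proof}
Up to a nonzero factor, $f^\infty$ is the network with $\sigma(t)=t^e$, so we
assume that $\sigma$ is this monomial. All sets below are constructible, and
dimensions are complex. Put $Z_0:=\{w\mid\mathcal N_w\equiv0\}$. The set of
$(w,\zeta_1,\dots,\zeta_m)$ with $w\notin Z_0$ and $\mathcal N_w(\zeta_s)=0$
for all $s$ has dimension at most $n+m(d_0-1)$. Hence
$\dim(Z\smallsetminus Z_0)\le n-m$ for generic samples. It remains to show that
$Z_0$ has codimension at least $d^2/4$.

Let $\tau_l$ be the generic rank of the Jacobian of $\zeta\mapsto h_l$. This is
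the transcendence degree of the entries of $h_l$ and, for $l\ge1$, also of the
entries of $V_lh_{l-1}$. Thus $d_0=\tau_0\ge\dots\ge\tau_L=:\tau$. It suffices
to bound the part of $Z_0$ on which these numbers take given values.

Fix $V_1,\dots,V_{l-1}$ and a point at which the Jacobian of $h_{l-1}$ has rank
$\tau_{l-1}$. On the range of this Jacobian, $V_l$ has rank at most $\tau_l$.
So $V_l$ lies in a set of codimension at least
\begin{equation}\label{e:drop}
(d_l-\tau_l)(\tau_{l-1}-\tau_l)\ge\sum_{j=\tau_l}^{\tau_{l-1}-1}(d-j)_+.
\end{equation}

Now fix $V_1,\dots,V_{L-1}$. Let $\mathcal S$ be the set of all $V_L$ with
$\tau_L=\tau$, and let $\mathcal S_0\subseteq\mathcal S$ consist of those for
which $\mathcal N_w\equiv0$. The set $\mathcal S$ is invariant under left
multiplication by $\mathrm{GL}(d_L)$. For $V_L\in\mathcal S$, consider the map
that sends $Q\in\mathrm{GL}(d_L)$ to the polynomial $\sum_jv_j^e$, where
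$v:=QV_Lh_{L-1}$. At every $Q$, the range of its derivative contains all the
products $v_i^{e-1}v_j$. Since $\tau$ of the $v_j$ are algebraically
independent, the rank is at least $\tau(\tau+1)/2$. Counting the pairs
$(Q,V_L)\in\mathrm{GL}(d_L)\times\mathcal S$ with $QV_L\in\mathcal S_0$ in two
ways, we get
\[
d_L^2+\dim\mathcal S_0\le\dim\mathcal S+d_L^2-\tau(\tau+1)/2.
\]
Together with \eqref{e:drop}, this bounds the codimension from below by
\[
\sum_{j=\tau}^{d_0-1}(d-j)_++\frac{\tau(\tau+1)}2
\ge\frac{(d-\tau)_+^2+\tau^2}2\ge\frac{d^2}4\ge m.\qedhere
\]
\end{proof}

Condition \eqref{e:CI} fails if, for instance, a trainable layer of such a
network has fewer than $m$ weights. For the gradient flow and almost all
labels, it can be replaced by the weakest possible assumption. We use Puiseux's
theorem with parameters.

\begin{fact}[see \cite{Paw}]\label{f:puiseux}
Let $\phi(\mu,\vartheta)$ be a semialgebraic map, defined for $\vartheta$ in a
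nonempty open set and for all small $\mu>0$. Then there are integers $j\ge0$
and $N\ge1$ and a smaller nonempty open set of $\vartheta$ on which
$t^j\phi(t^N,\vartheta)$ extends analytically in $(t,\vartheta)$ across $t=0$.
\end{fact}

\begin{theorem}\label{t:flow}
Suppose that $f'(w)$ has rank $m$ for some $w$. For almost every
$(y,c)\in\CC^m\times\CC^n$ and for every $r>0$, there exists $R_0$ such that,
for every $R\ge R_0$ and almost every $w(0)$ with $\|w(0)\|\le r$, the solution
of
\[
\frac{dw}{dt}=-f'(w)^*\big(f(w)-y\big)
-\frac{2\|f(w)-y\|^2}{R^2-\|w-c\|^2}\,(w-c)
\]
exists for all $t\ge0$ and converges to a solution of $f(w)=y$.
\end{theorem}

If the rank is everywhere less than $m$, then by Sard's theorem $f(w)=y$ has no
solution for almost every $y$. So the hypothesis is necessary.

\begin{proof}
Define $\Phi$ and its traps as in \eqref{e:Phi}, with $F:=f-y$ and $W:=\Id$.
The flow is $dw/dt=-\frac12\eps^2\nabla\Phi$. For large $R$, we have
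$\Phi\le K^2$ along it, with an integer $K$ independent of $R$. The speed is at
most $C\eps$, so the flow exists for all time. By Fact~\ref{f:KL} it has finite
length. A limit that is not a solution is a critical point of $\Phi$. By the
centre-stable manifold theorem \cite{Shub,Lee}, only a null set of starting
points can converge to critical points that are not $K$-traps. So it suffices
to show, for each $K$, that for almost every $\vartheta=(y,c)$ there is no
$K$-trap when $R$ is large.

Suppose otherwise. By Fact~\ref{f:sa}, there are traps $w(R,\vartheta)$,
depending semialgebraically on $(R,\vartheta)$, for all $\vartheta$ in an open
set and all large $R$. Put $E:=\|f(w)-y\|^2$, $G:=\|w-c\|^2$ and
$\mu:=2E/(R^2-G)$. Up to an additive constant, the function
$\|f-y\|^2+\mu\|\cdot-c\|^2$ equals
$\eps^2(\Phi-\Phi(w))+\Phi(w)(\eps-\eps(w))^2$. Hence it is critical at $w$,
\begin{equation}\label{e:crit}
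f'(w)^*\big(f(w)-y\big)+\mu(w-c)=0,
\end{equation}
and half its Hessian, which we call $Q$, is positive semidefinite. Since $f$ is
holomorphic,
\begin{equation}\label{e:levi}
0\le\scal{h}{Qh}\le\scal{h}{Qh}+\scal{\mathrm ih}{Q\mathrm ih}
=2\|f'(w)h\|^2+2\mu\|h\|^2.
\end{equation}

\noindent\textbf{Step 1: reparametrization.}
We claim that $\mu\to0$ and $\mu G\to0$ as $R\to\infty$. This is clear if $G$
is bounded. Otherwise $G$ grows like a positive power of $R$, and
\eqref{e:crit} gives $\mu G\le C\mu R\,\partial_RG=-CR\,\partial_RE$. This tends
to $0$ because $E$ is bounded and semialgebraic.

We may thus use $\mu$ as the parameter in place of $R$; a dot denotes
$\partial_\mu$. By Fact~\ref{f:puiseux}, after shrinking the open set, $w$ has
an expansion in fractional powers of $\mu$ that can be differentiated termwise
in $\mu$ and $\vartheta$. By \eqref{e:crit}, the derivatives of $E+\mu G$ with
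respect to $\mu$, $y$ and $c$ are $G$, $-2(f(w)-y)$ and $-2\mu(w-c)$. Equating
mixed derivatives gives
\begin{equation}\label{e:mixed}
\nabla_yG=-2f'(w)\dot w,\qquad\nabla_c\dot G=-4\dot w-2\mu\ddot w.
\end{equation}
Differentiating \eqref{e:crit} gives $Q\dot w=c-w$, so
$\scal{\dot w}{Q\dot w}=-\dot G/2$. Then \eqref{e:levi} becomes
\begin{equation}\label{e:key}
0\le-\dot G\le\|\nabla_yG\|^2+4\mu\|\dot w\|^2.
\end{equation}

\noindent\textbf{Step 2: $w$ and $\dot w$ converge as $\mu\to0$.}
Suppose that the expansion of $w$ begins with $v(\vartheta)\mu^{-b/2}$, where
$b>0$ and $v\not\equiv0$. Since $\mu G\to0$, we have $b<1$. Hence
$\|\nabla_yG\|^2=O(\mu^{-2b})=o(\mu^{-b-1})$. The coefficients of $\mu^{-b-1}$
in \eqref{e:key} give $b\le b^2$, a contradiction. So $w\to w^0(\vartheta)$.

Suppose next that the first term after $w^0$ is $v(\vartheta)\mu^b$, where
$0<b<1$ and $v\not\equiv0$. By \eqref{e:key}, the expansion of $\dot G$ has no
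exponent below $\min\{0,2b-1\}$, and so neither has that of $\nabla_c\dot G$.
But by \eqref{e:mixed} the latter begins with $-2b(b+1)v\mu^{b-1}$, a
contradiction. Therefore $\dot w$ converges, and $Q\dot w=c-w$ yields
\begin{equation}\label{e:range}
c\in w^0+\ran Q^0,\qquad\text{where}\quad
Q^0:=\tfrac12\nabla^2\|f-y\|^2(w^0).
\end{equation}

\noindent\textbf{Step 3: the limits fill an open set.}
Shrink the open set once more, so that $Q^0$ has constant real rank $\varrho$.
For fixed $y$, the matrix $Q^0$ depends only on $w^0$. So \eqref{e:range} shows
that the range of $c\mapsto w^0$ has dimension at least $2n-\varrho$, and
$\partial_cw^0$ has at least this rank at some $\vartheta$. Differentiating
\eqref{e:crit} at $\mu=0$ gives
\[
Q^0\partial_cw^0=0,\qquad Q^0\partial_yw^0=f'(w^0)^*.
\]
Thus $\ran\partial_cw^0=\ker Q^0$ at that point. By \eqref{e:levi},
$\ker f'(w^0)\subseteq\ker Q^0$, that is,
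$\ran Q^0\subseteq\ran f'(w^0)^*$. Hence $\ran\partial_yw^0+\ker Q^0=\CC^n$.
So $\vartheta\mapsto w^0$ is a submersion at that point, and its range has
nonempty interior.

The set where $f'$ has rank $m$ is dense, so $f'(w^0)$ has rank $m$ for some
$\vartheta$. For this $\vartheta$, \eqref{e:crit} gives $\sqrt E=O(\mu)$,
whereas $\mu=2E/(R^2-G)=o(E)$. Since $0<E\le K^2$, this is impossible.
\end{proof}

\begin{remark}
The complex field is essential. The equation $w^2=-1$ satisfies \eqref{e:CI}
and has no real solution. The equation $w^3-3w=3$ has one, but $w=-1$ is a
nondegenerate local minimizer of the real squared residual, and it survives
small changes of the label and a small decay.
\end{remark}

\begin{remark}
The proofs give no estimate for $R_0$ or for the time spent near saddles. They
also do not cover the iteration without decay, or the relaxed Douglas--Rachford
iteration used in \cite{Elser}.
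\end{remark}

\end{document}
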